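# Precision and Recall after a Random Embedding: An Equivalent Gaussian Blur for Normalized Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks with few outputs have been suggested as a way to evaluate generative models without the curse of dimensionality. We determine what the Precision and Recall (PR) curve measures after a Gaussian linear layer with $m$ outputs, applied to unit-norm features and followed by smoothing at bandwidth $\sigma/\sqrt m$. We assume that the local entropy of the features, divided by $m$, concentrates, that an explicit scalar potential has a unique nondegenerate minimizer, and that the variance of the Gaussian kernel is slightly randomized. As $m\to\infty$, the whole curve is then that of the *unprojected* distributions blurred at an explicit effective bandwidth, up to arbitrarily small changes of this bandwidth. No product structure and no bound on the ambient dimension are needed. The statement fails without the randomization. For arbitrary distributions on the sphere, a non-asymptotic version holds in expectation, up to constant factors in the bandwidth. Finally, under the assumptions of the main theorem, the embedding never lowers the exponential sample size that the plug-in kernel estimator needs at a given resolution, and we compute the excess exponent.

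## 1 Introduction

### 1.1 Problem Statement

A generative model is rarely compared with its target in the data space. Both are first sent through an embedding, and the PR curve is computed on the outputs. Sykes, Simon, Rabin and Fadili (2025) bound the error of kernel estimators of this curve, with a rate that degrades severely with the dimension. In their Section 5.2 they raise two questions. How many outputs does a randomly initialized network need in order to retain the relevant information? And can a small number of outputs avoid the curse of dimensionality?

We address both questions when the last layer is linear and Gaussian and acts on normalized features. The earlier layers are arbitrary: $P$ and $Q$ will denote the laws of the real and generated features that enter the last one.

### 1.2 Context

PR curves were defined by Sajjadi et al. (2018) and expressed as classification risks by Simon et al. (2019). Naeem et al. (2020) advocated random embeddings on empirical grounds. Gaussian smoothing of the total variation (TV) distance is studied by Goldfeld et al. (2020) and by Hore and Barber (2026).

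Two classical results describe extreme regimes of a random projection. With enough outputs it preserves distances (Johnson and Lindenstrauss, 1984). With very few outputs it makes a diffuse distribution look Gaussian (Diaconis and Freedman, 1984; Reeves, 2017). The questions above concern the intermediate regime, where the number of outputs is comparable to the intrinsic dimension and part of the information is lost. To our knowledge, the PR curve in this regime was computable only for special families, such as Gaussians.

### 1.3 Contributions and Link to Prior Works

Theorem 1 identifies the curve in this regime, under assumptions (A1)–(A3) below. The embedding acts as an additional Gaussian blur, whose variance depends on $P$ and $Q$ only through their mixture. Theorem 2 is a coarser comparison that holds for all distributions on the sphere. Corollary 3 gives the sample size thresholds of the plug-in estimators.

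The formula for the effective bandwidth is the replica formula of random linear estimation. That theory describes the mutual information, which has order $m$, up to an error $o(m)$. A PR curve concerns a single bit, so it cannot be read from such results. Our main new ingredient is an exact identity for arbitrary convex functionals of the posterior of this bit, obtained by adding noise to the projection matrix. Section 5 gives a detailed comparison.

## 2 A Framework for Random Embeddings

### 2.1 Notations

- $P,Q$: probability measures on the unit sphere of $\mathbb R^d$, and $\mu=(P+Q)/2$. In asymptotic statements $m\to\infty$, and $d,P,Q$ depend on $m$.
- $\alpha_\lambda(P,Q)$: the Precision at slope $\lambda$, that is, the total mass of $\lambda P\wedge Q$. The Recall is $\alpha_\lambda/\lambda$.
- $G$: an $m\times d$ matrix of independent standard Gaussians, and $\Pi=G/\sqrt m$.
- $|\cdot|$: the Euclidean or Frobenius norm; $\|\cdot\|$: the operator norm.
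- $C$: a constant that never depends on $m,d,P,Q$.

### 2.2 The Embedded and the Blurred Curves

Fix $\sigma>0$. Let $\Lambda$ have density $\omega(l)=2\sin^2(\pi l)$ on $[0,1]$, and let $W\sim\mathcal N(0,I_m)$ be independent of it. For $\delta\ge0$, let $k_\delta$ be the law of $\sqrt{(\sigma^2+\delta\Lambda)/m}\,W$. Thus $k_0$ is the Gaussian kernel of bandwidth $h=\sigma/\sqrt m$, and $\delta$ randomizes its variance. With $\gamma_t=\mathcal N(0,I_d/(mt))$, we compare

$$A_\lambda=\alpha_\lambda(\Pi P*k_\delta,\ \Pi Q*k_\delta),\qquad B_\lambda(t)=\alpha_\lambda(P*\gamma_t,\ Q*\gamma_t).$$

The first is the target of a kernel estimator in the embedding, and it depends on $G$. The second involves no projection. By data processing, both are at least $\alpha_\lambda(P,Q)$, and $B_\lambda$ is nonincreasing in $t$.

### 2.3 Local Entropy and Effective Bandwidth

The *local entropy* at $x$ is $\ell_t(x)=\mathrm{KL}(\gamma_t(\cdot-x)\,\|\,\mu*\gamma_t)$. We use three assumptions.

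- **(A1)** $\delta=\delta_m\to0$ and $\sqrt m\,\delta_m\to\infty$.
- **(A2)** For each $t>0$, $\ell_t(X)/m$ converges in probability to a constant $I(t)$, where $X\sim\mu$.
- **(A3)** The potential
$$\Psi(t)=I(t)+\tfrac12\left(\sigma^2t-1-\log(\sigma^2t)\right)$$
has a unique minimizer $t^*$. Moreover, $I$ is $C^2$ near $t^*$ and $\Psi''(t^*)>0$.

Recall the I-MMSE formula (Guo, Shamai and Verdú, 2005). For a square-integrable vector $V$ and a standard Gaussian $Z$, the derivative in $\kappa$ of the mutual information between $V$ and $\sqrt\kappa V+Z$ is half the minimal mean squared error (MMSE) for estimating $V$. Hence $I$ is concave, nondecreasing and $\frac12$-Lipschitz, and $2I'(t^*)$ is the limiting MMSE of $X$ at blur $\gamma_{t^*}$. The *effective bandwidth* $h_*=(mt^*)^{-1/2}$ therefore satisfies

$$h_*^2=h^2+\frac{2I'(t^*)}{m}.\tag{1}$$

## 3 Theoretical Guarantees

### 3.1 Exact Asymptotic Equivalence

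**Theorem 1.** *Assume (A1)–(A3), and let $0<\varepsilon<t^*$. With probability tending to one over $G$, simultaneously for all $\lambda\ge0$,*

$$B_\lambda(t^*+\varepsilon)-\varepsilon(1+\lambda)\ \le\ A_\lambda\ \le\ B_\lambda(t^*-\varepsilon)+\varepsilon(1+\lambda).$$

In particular, if $B_\lambda(t)$ has a limit that is continuous at $t^*$, then $A_\lambda$ converges in probability to its value at $t^*$. The assumptions on the data involve only $\mu$. The way in which $\mu$ splits into $P$ and $Q$ is arbitrary.

### 3.2 Non-Asymptotic Comparison for Arbitrary Distributions

**Theorem 2.** *There is a universal constant $C$ such that, for all $P,Q$ on the unit sphere, all $m\ge1$, $\sigma>0$, $\delta\in[0,1]$, $\lambda\ge0$ and $t>0$,*

$$\mathbb EA_\lambda\le B_\lambda(t)+C(1+\lambda)\sqrt{(1+\sigma^2)\,t},$$

$$\mathbb EA_\lambda\ge B_\lambda(t)-C(1+\lambda)\sqrt{(\sigma^{-2}+\sigma^{-8})(t^{-1}+e^{-m/C})}.$$

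Fix $\sigma$ and an accuracy, and let $m$ be large. An embedding with $m$ outputs then sees at least as much as a blur of variance $C'/m$, and at most as much as a blur of variance $1/(C'm)$. Here $C'$ depends only on $\sigma$ and the accuracy. For every pair on the sphere, the number of outputs needed to approach the true curve is thus governed by the inverse of the blur variance needed to do so.

### 3.3 Consequences

Draw $N=\lceil e^{\rho m}\rceil$ independent samples from each of $P$ and $Q$. Let $\hat A_\lambda$ and $\hat B_\lambda(t)$ be obtained by replacing $P,Q$ with the empirical measures. These are the plug-in estimators of Sykes et al., with our kernels in place of their uniform kernel.

**Corollary 3 (Sample size).** *Assume (A1) and (A2), and fix $\lambda,t>0$.*

1. *If $\rho>\min\Psi$, then $\mathbb E|\hat A_\lambda-A_\lambda|\to0$. If $\rho<\min\Psi$, then $\mathbb E\hat A_\lambda\to0$.*
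2. *If $\rho>I(t)$, then $\mathbb E|\hat B_\lambda(t)-B_\lambda(t)|\to0$. If $\rho<I(t)$, then $\mathbb E\hat B_\lambda(t)\to0$.*

Under (A3), the estimators $\hat A_\lambda$ and $\hat B_\lambda(t^*)$ target the same curve, in the sense of Theorem 1. Their thresholds differ by

$$\Psi(t^*)-I(t^*)=\frac12\left(\frac{h^2}{h_*^2}-1-\log\frac{h^2}{h_*^2}\right)\ge0.$$

For these estimators, the answer to the second question of Section 1.1 is therefore negative. Whenever $h_*>h$, a wider kernel in the original space reaches the same curve with exponentially fewer samples.

Exact normalization of the features is not essential.

**Corollary 4 (Thin shells).** *Theorem 1 remains true for $P,Q$ on $\mathbb R^d$ such that $(|X|^2-1)/\delta_m\to0$ in probability under $\mu$.*

Both corollaries are proved in Appendix F.

## 4 Proof of the Theorems

### 4.1 Hybrid Experiments

Let $U$ be a fair bit, with $X\sim P$ if $U=1$ and $X\sim Q$ otherwise. Take independent standard Gaussian vectors $W,W',Z$. For $s>0$ and $\delta,t\ge0$, set

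$$\Xi=GX+\sqrt{\delta\Lambda}\,W',\qquad y=\Xi+\sqrt s\,W,\qquad \theta=mtX+\sqrt{mt}\,Z.$$

The data are $(G,y,\theta)$. We write $z=1/s$ and use either variable; $z=0$ means that $y$ is discarded. The noises are coupled as Brownian motions, so that the data generate a filtration when $z$ and $t$ increase.

Let $\varphi_s$ be the density of $\mathcal N(0,sI_m)$. For fixed data and $i\in\{0,1\}$, define

$$p_i=\mathbb E\left[\mathbb 1_{U=i}\,\varphi_s(y-\Xi)\,e^{\theta\cdot X-mt/2}\,\middle|\,G\right],\qquad p=p_0+p_1.$$

The posterior probability of $U=1$ is $\eta=p_1/p$. For a convex function $\phi$ on $[0,1]$, put

$$F(s,\delta,t)=\mathbb E\phi(\eta),$$

and write $F_\infty(t)$ when $y$ is discarded. The function $F$ increases with the available information. For $\phi_\lambda(\eta)=-2\min(\lambda\eta,1-\eta)$ we have

$$F(\sigma^2,\delta,0)=-\mathbb EA_\lambda,\qquad F_\infty(t)=-B_\lambda(t).$$

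Denote posterior moments by $\mathbb E_*$ and $\mathrm{Cov}_*$. With $\zeta=(y-\Xi)/s$, set

$$\bar x=\mathbb E_*X,\quad r=\mathbb E_*\zeta,\quad c=\mathrm{Cov}_*(U,X),\quad g=\mathrm{Cov}_*(U,\zeta),$$

$$T=\mathbb E_*\left[(U-\eta)(\zeta-r)(X-\bar x)^\top\right].$$

Differentiation gives $\nabla_\theta\eta=c$, $\nabla_y\eta=-g$, $\nabla_y\nabla_\theta\eta=-T$, and

$$M:=\nabla_G\eta=\mathrm{Cov}_*(U,\zeta X^\top)=g\bar x^\top+rc^\top+T.\tag{2}$$

All derivatives of $\eta$ and $\log p$ are posterior cumulants of variables with finite moments of every order. This justifies the differentiations and integrations by parts below.

### 4.2 Intermediate Lemmas

The third identity of the first lemma is what links the two channels $y$ and $\theta$.

**Lemma 5 (Derivatives).** *For smooth convex $\phi$, writing $\phi''$ for $\phi''(\eta)$,*

$$\partial_tF=\tfrac m2\mathbb E[\phi''|c|^2],\qquad \partial_sF=-\tfrac12\mathbb E[\phi''|g|^2],\qquad (1+s)\partial_sF+\delta\partial_\delta F=-\tfrac12\mathbb E[\phi''|M|^2].\tag{3}$$

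*If $\delta>0$, then $|\delta\partial_\delta F|\le C$ and $|\partial_sF|\le C/\delta$, where $C$ depends only on $\phi$. The formula and the bound for $\partial_sF$ also hold conditionally on $G$. If $\delta=0$, then*

$$(1+s)\,\mathbb E|r|^2=m+\mathbb E\left|\mathbb E_*[\zeta X^\top]\right|^2.\tag{4}$$

**Lemma 6 (Coarse comparisons).** *The following hold for all $\kappa>0$, with a universal $C$.*

*(a) If $\phi$ is convex and $L$-Lipschitz, then*
$$F(s,0,t)\le F_\infty(t+\kappa)+CL\sqrt{(s^{-1}+s^{-4})(\kappa^{-1}+e^{-m/C})}.$$

*(b) From $n$ rows of $(G,y)$ one can build a vector whose law given $(U,X,\Lambda)$ is within $C\sqrt{(1+s+\delta)\kappa/n}$ of $\mathcal N(X,I_d/\kappa)$ in TV.*

These two lemmas are proved in Appendices A and B.

**Proof of Theorem 2.** For the first inequality, apply Lemma 6(b) with $n=m$ and $\kappa=mt$, followed by data processing. For the second, use $F(\sigma^2,\delta,0)\le F(\sigma^2,0,0)$ and Lemma 6(a) with $\phi=\phi_\lambda$. ∎

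For Theorem 1 we need the limits of $|\bar x|^2$ and $|r|^2/m$. They come from the information density

$$\jmath=\log\varphi_s(y-\Xi)+\theta\cdot X-mt/2-\log p.$$

**Lemma 7 (Posterior regularity).** *Let $\delta$ be bounded, and suppose that $\jmath/m\to f(z,t)$ in $L^1$ for all $z,t>0$. Let $(V,\partial)$ be either $(X,\partial_t)$ or $(\Xi/\sqrt m,\partial_z)$.*

*(a) At every point where $\partial f$ exists, $\operatorname{tr}\mathrm{Cov}_*V\to2\partial f$ and $\|\mathrm{Cov}_*V\|\to0$ in $L^2$.*

*(b) If $f$ is $C^1$ near a compact segment $a\mapsto(s-a,t+a)$, then the suprema over $a$ of both errors tend to zero in $L^2$.*

**Lemma 8 (Limiting information).** *Assume (A2) and $\delta\to0$. Then $\jmath/m$ converges in $L^1$ to*

$$\mathcal I(s,t)=\min_{\tau>t}\Psi_{s,t}(\tau),\qquad \Psi_{s,t}(\tau)=I(\tau)+\tfrac12\left(s(\tau-t)-1-\log(s(\tau-t))\right).$$

*When $y$ is discarded, the limit is $I(t)$.*

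See Appendices C and D for the proofs.

Call $(s,t)$ *regular* if $\Psi_{s,t}$ has a unique minimizer $\tau$, near which $I$ is $C^2$, and $\Psi_{s,t}''(\tau)>0$. Assumption (A3) says that $(\sigma^2,0)$ is regular. Since $I$ is nondecreasing and $\frac12$-Lipschitz, every minimizer satisfies

$$\frac1{s+1}\le\tau-t\le\frac1s.\tag{5}$$

By the implicit function theorem, the regular points form a relatively open set. On this set $\tau$ is continuous, $\mathcal I$ is $C^1$, and

$$\mathcal E:=2\partial_t\mathcal I=\frac1{\tau-t}-s,\qquad 2\partial_z\mathcal I=\frac{s\mathcal E}{s+\mathcal E}.\tag{6}$$

As a limit of MMSEs, $\mathcal E$ is nondecreasing in $s$ and nonincreasing in $t$.

The next lemma says that the cross terms in (2) are negligible. This is where the randomization of the kernel is essential.

**Lemma 9 (Decoupling).** *Assume (A1) and (A2). Consider a compact segment $a\mapsto(s-a,t+a)$ of regular points with $t+a>0$, and a smooth probability density $\chi$ supported in its range of $a$. Evaluating all quantities at the point indexed by $a$,*

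$$\int\chi(a)\,\mathbb E\left|\,|M|^2-(1-\mathcal E)|g|^2-\frac{m|c|^2}{s-a+\mathcal E}\right|\,da\longrightarrow0.$$

**Lemma 10 (Concentration).** *Let $s=\sigma^2$, $t=0$ and $0<\delta\le1$. For smooth convex $\phi$, the variance of $\mathbb E[\phi(\eta)\mid G]$ is at most $C/(m\delta^2)$, where $C$ depends only on $\phi$ and $\sigma$.*

Both are proved in Appendix E.

### 4.3 Proof of Theorem 1

Fix a smooth convex $\phi$.

**Step 1: exchanging one channel for the other.** Let $(s_0,t_0)$ be regular, with $t_0>0$, minimizer $\tau_0$ and $\mathcal E_0=\mathcal E(s_0,t_0)$. For $u\ge0$, define

$$s_u+\mathcal E_0=(s_0+\mathcal E_0)e^u,\qquad t_u=\tau_0-\frac1{s_u+\mathcal E_0}.$$

The difference $\Psi_{s_u,t_u}-\Psi_{s_0,t_0}$ is convex on $(t_u,\infty)$, and its derivative vanishes at $\tau_0$. So every $(s_u,t_u)$ is regular, with the same $\tau_0$ and $\mathcal E_0$.

Fix $u_1>0$. Choose $a_0$ so small that $(s_u-a,t_u+a)$ is regular, with $t_u+a>0$, for all $u\le u_1$ and $|a|\le a_0$. For a smooth probability density $\chi$ supported in $[-a_0,a_0]$, put

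$$\bar F(u)=\int\chi(a)\,F(s_u-a,\ \delta_me^u,\ t_u+a)\,da.$$

We have $\dot s_u=s_u+\mathcal E_0$ and $\dot t_u=1/(s_u+\mathcal E_0)$. Hence (3) gives the exact formula

$$\bar F'(u)=\frac12\int\chi\;\mathbb E\left[\phi''\left(-|M|^2+(1-\mathcal E_0-a)|g|^2+\frac{m|c|^2}{s_u+\mathcal E_0}\right)\right]da.$$

Let $D=\mathcal E(s_u-a,t_u+a)-\mathcal E_0-a$. By Lemma 9, for each fixed $u$,

$$\bar F'(u)=\frac12\int\chi\;D\;\mathbb E\left[\phi''\left(|g|^2+\frac{m|c|^2}{(s_u+\mathcal E_0)(s_u+\mathcal E_0+D)}\right)\right]da+o(1).$$

By the monotonicity of $\mathcal E$, the number $D$ has the sign of $-a$.

Moreover, $\bar F'$ is bounded uniformly in $m$ and $u\le u_1$. Indeed, $|\delta\partial_\delta F|\le C$, and $\int\mathbb E(|g|^2+m|c|^2)\,da\le1$ because the integrand equals $\frac d{da}\mathbb E\eta^2$. Dominated convergence now gives

$$\begin{aligned}\bar F(0)&\le\bar F(u_1)+o(1)&&\text{if }\operatorname{supp}\chi\subset[-a_0,0],\\ \bar F(0)&\ge\bar F(u_1)-o(1)&&\text{if }\operatorname{supp}\chi\subset[0,a_0].\end{aligned}\tag{7}$$

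**Step 2: the embedding reveals no more than the blur.** Take $(s_0,t_0)$ near $(\sigma^2,0)$, with $s_0<\sigma^2$, $t_0>0$ and $\tau_0<t^*+\varepsilon/2$. Shrink $a_0$ so that $s_0+a_0\le\sigma^2$. By monotonicity and the first line of (7),

$$F(\sigma^2,\delta_m,0)\le\bar F(0)\le\bar F(u_1)+o(1)\le F(s_{u_1},0,\tau_0)+o(1).$$

Apply Lemma 6(a) with $\kappa=\varepsilon/2$. Since $s_{u_1}$ can be taken arbitrarily large,

$$\limsup_m\,\left[F(\sigma^2,\delta_m,0)-F_\infty(t^*+\varepsilon)\right]\le0.\tag{8}$$

**Step 3: the embedding reveals no less than the blur.** Fix $t_1>0$. Take $(s_0,t_0)$ near $(\sigma^2,0)$, with $s_0>\sigma^2$, $0<t_0<t_1$ and $\tau_0>t^*-\varepsilon$. Choose $u_1$ such that $t_{u_1}\ge t^*-\varepsilon$. Shrink $a_0$ so that $s_0-a_0\ge\sigma^2$ and $t_0+a_0\le t_1$. The second line of (7) gives

$$F(\sigma^2,\delta_m,t_1)\ge\bar F(0)\ge\bar F(u_1)-o(1)\ge F_\infty(t^*-\varepsilon)-o(1).\tag{9}$$

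It remains to remove the side information $t_1$. Keep only the first $n=\lfloor\nu m\rfloor$ rows, where $\nu<1$. This is the same model, with $m$ replaced by $n$ and $I(t)$ replaced by $I(\nu t)/\nu$. For $\nu$ near $1$, assumption (A3) still holds, with a minimizer $t^*_\nu$ that tends to $t^*$ as $\nu\to1$. Fix $\nu$ such that $\nu(t_\nu^*-\varepsilon/2)>t^*-\varepsilon$, and apply (9) to this model with $\varepsilon/2$.

By Lemma 6(b), the other $m-n$ rows simulate the required side information, with TV error at most $C\sqrt{t_1/(1-\nu)}$. Such an error changes $F$ by at most a constant multiple of it. Letting $t_1\to0$, we obtain

$$\liminf_m\,\left[F(\sigma^2,\delta_m,0)-F_\infty(t^*-\varepsilon)\right]\ge0.\tag{10}$$

**Step 4: conclusion.** By Lemma 10 and (A1), the bounds (8) and (10) hold in probability with $\mathbb E[\phi(\eta)\mid G]$ in place of its mean. The functions $\phi_\lambda/(1+\lambda)$ form a relatively compact family in $C[0,1]$. Each is therefore within $\varepsilon/4$ of one among finitely many smooth convex functions. A union bound over these finishes the proof. ∎

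## 5 A Bridge Towards the Existing Literature

### 5.1 Random Linear Estimation

For signals with independent coordinates, the potential $\Psi$ comes from the replica method (Tanaka, 2002). Guo and Verdú (2005) formulated the associated decoupling principle, by which each coordinate is seen through a scalar Gaussian channel. The formula for the mutual information was proved by Reeves and Pfister (2019) and by Barbier et al. (2020). Gabrié et al. (2018) treat priors generated by random networks.

Lemma 8 extends this formula to priors satisfying (A2). The second step of its proof is the adaptive interpolation of Barbier and Macris (2019), in a form close to the Hamilton–Jacobi approach of Mourrat (2021). The posterior martingales of Appendices B, C and E are those of stochastic localization (Eldan, 2013). Theorem 1 can be read as a decoupling principle for binary tests about the entire vector $X$.

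### 5.2 Examples

We will use the following inequality several times. Suppose two priors $\mu',\mu$ give densities $p',p$ through the same channel. Under the model with prior $\mu'$,

$$\mathbb E|\log(p'/p)|\le\mathrm{KL}(\mu'\|\mu)+2.\tag{11}$$

Indeed, the mean of $\log(p'/p)$ is at most $\mathrm{KL}(\mu'\|\mu)$, and its negative part has mean at most $\mathbb E[p/p']\le1$.

**Example 1 (Perturbations of Gaussian features).** Let $\Gamma$ be a covariance matrix with trace $1$ and eigenvalues $\Gamma_i\le C/m$. Suppose that $\frac1{2m}\sum_i\log(1+mt\Gamma_i)$ converges for every $t>0$, with limit $I(t)$. Let $P,Q$ be *any* distributions at bounded KL divergence from $\mathcal N(0,\Gamma)$.

Under $\mathcal N(0,\Gamma)$, the variance of $|X|^2$ is $O(1/m)$. The local entropy of $\mathcal N(0,\Gamma)$ is a quadratic function with variance $O(m)$. By (11) and the KL bound, the thin-shell condition and (A2) both hold for $\mu$.

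Vitali's theorem shows that $I$ is analytic and that derivatives converge. The function $2t\Psi'(t)$ then has derivative at least $\sigma^2$, which gives (A3). So Corollary 4 applies, and (1) becomes

$$\sum_i\frac{\Gamma_i}{\Gamma_i+h_*^2}=m\left(1-\frac{h^2}{h_*^2}\right)+o(m).$$

When $P$ and $Q$ are shifted Gaussians, this agrees with the equivalence between sketching and ridge regularization (LeJeune et al., 2024).

**Example 2 (Many modes).** Let $\mu$ be uniform on $\lceil e^{Rm}\rceil$ orthonormal vectors. The classical analysis of orthogonal codes gives $I(t)=\min(t/2,R)$. If $R<\frac12\log(1+\sigma^{-2})$, then $h_*=h$. If $R>\frac12\log(1+\sigma^{-2})$, then $h_*^2=h^2+1/m$. The effective bandwidth can thus jump, and equation (1) alone does not always determine it.

**Example 3 (The randomization cannot be dropped).** Fix $0<a_0<1$. Let $P$ and $Q$ be the laws of $(a,\sqrt{1-a^2}\,\mathbf u)$ for $a=a_0$ and $a=a_0+m^{-1/2}$ respectively. Here $\mathbf u$ is uniform on a sphere whose dimension grows fast enough with $m$. Then $I(t)=(1-a_0^2)t/2$ and $t^*=1/v$, where $v=\sigma^2+1-a_0^2$.

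The limit of $B_\lambda(t)$ is the curve of two unit-variance Gaussians at squared distance $t$. For $\delta=0$, the embedded coordinates are asymptotically independent with laws $\mathcal N(aG_{j1},\sigma^2+1-a^2)$. By local asymptotic normality, $A_\lambda$ converges to the curve at squared distance $1/v+2a_0^2/v^2$, which exceeds $t^*$.

The excess comes from the residual variance, which the randomized kernel hides. Sao (2026) finds a related distinction between scale and shape directions when projecting Gaussians.

## 6 Conclusion

Under (A1)–(A3), a Gaussian linear embedding of normalized features changes the PR curve exactly as a Gaussian blur does. The bandwidth of that blur is given by a one-dimensional variational problem. For plug-in kernel estimators, the embedding therefore gives no exponential gain in sample size at equal resolution.

Several cases remain open. Theorem 1 comes with no convergence rate and does not cover $\sigma=0$. For the plain Gaussian kernel, or when (A2) or (A3) fails, our only two-sided comparison is Theorem 2. Nonlinear last layers, learned embeddings and nearest-neighbor estimators are not treated.

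## Appendix A. Proof of Lemma 5

The first variation of $p\,\phi(p_1/p)$ is $\sum_i\psi_i(\eta)\,\partial p_i$, where

$$\psi_i(\eta)=\phi(\eta)+(i-\eta)\phi'(\eta).$$

Suppose that $p_0$ and $p_1$ both follow the heat flow, or both follow the Ornstein–Uhlenbeck flow, in some variable. Integration by parts shows that $F$ decreases at rate $\frac12\mathbb E[\phi''|\nabla\eta|^2]$, the gradient being taken in that variable. This gives $\partial_sF$. The formula for $\partial_tF$ is Itô's formula, since $\eta$ is a martingale in $t$ with quadratic variation $m|c|^2dt$.

Now keep $y$ and $\theta$, and replace $G$ by $G_\epsilon=e^{-\epsilon/2}G+\sqrt{1-e^{-\epsilon}}\,\tilde G$, with $\tilde G$ an independent copy. We can write $G=e^{-\epsilon/2}G_\epsilon+\sqrt{1-e^{-\epsilon}}\,G'$, with $G'$ standard Gaussian and independent of $G_\epsilon$. Since $|X|=1$, the vector $G'X$ is standard Gaussian and independent of $X$. Hence

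$$e^{\epsilon/2}y=G_\epsilon X+\sqrt{e^\epsilon(1+s+\delta\Lambda)-1}\;\tilde W$$

for an independent standard Gaussian $\tilde W$. This is the original model with $(1+s,\delta)$ multiplied by $e^\epsilon$. Differentiating at $\epsilon=0$ gives the third identity of (3).

For $\delta=0$, apply the same argument to $\mathbb E\log p$. The flow in $G$ decreases it at rate $\frac12\mathbb E|\nabla_G\log p|^2$, where $\nabla_G\log p=\mathbb E_*[\zeta X^\top]$. The rescaling of $y$ decreases it at rate $m/2$. Since $\partial_s\mathbb E\log p=-\frac12\mathbb E|r|^2$, we obtain (4).

Finally, let $p_i^S$ denote $p_i$ for the parameters $(S,0,t)$, so that $p_i=\int p_i^{s+\delta l}\omega(l)\,dl$. Integration by parts in $l$ gives

$$\partial_sp_i=-\frac1\delta\int p_i^{s+\delta l}\,\omega'(l)\,dl,\qquad \delta\partial_\delta p_i=-\int p_i^{s+\delta l}\,(l\omega)'(l)\,dl.\tag{12}$$

The two bounds follow because the $\psi_i$ are bounded. ∎

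## Appendix B. Proof of Lemma 6

**(a)** Take $\delta=0$. Let $\|\cdot\|_2$ be the $L^2$ norm with respect to the probability and to a uniform average over $[t,t+\kappa]$. Since $\partial_t\mathbb E\eta^2=m\mathbb E|c|^2$, we have $\|c\|_2^2\le1/(m\kappa)$. Also $|c|\le1$ and $\mathbb E(|W|^2-2m)_+\le Ce^{-m/C}$. Therefore

$$\left\|\,|c|\,(\mathbb E_*|\zeta|^2)^{1/2}\right\|_2^2\le K^2:=\frac Cs\left(\kappa^{-1}+e^{-m/C}\right).$$

As $t$ increases, $\eta$, $r$ and $\mathbb E_*[U\zeta]$ are martingales. Thus $g=\mathbb E_*[U\zeta]-\eta r$ satisfies

$$dg=\sqrt m\,T\,d\mathsf W-m\,\mathrm{Cov}_*(\zeta,X)\,c\,dt$$

for a Brownian motion $\mathsf W$. It follows that

$$\partial_t\mathbb E|g|^2=m\,\mathbb E\left[|T|^2-2g^\top\mathrm{Cov}_*(\zeta,X)\,c\right].$$

Average this over $[t,t+\kappa]$, using $\mathbb E|g|^2\le m/s$ and $\|\mathrm{Cov}_*(\zeta,X)\|^2\le\mathbb E_*|\zeta|^2$. We get $\|T\|_2^2\le K^2+2K\|g\|_2$.

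By (3) with $\phi(\eta)=\eta^2$, we have $\|M\|_2=\sqrt{1+s}\,\|g\|_2$. Inserting this in (2),

$$(\sqrt{1+s}-1)\|g\|_2\le2K+\sqrt{2K\|g\|_2}.$$

Hence $\|g\|_2^2\le C(s^{-2}+s^{-5})(\kappa^{-1}+e^{-m/C})$.

Now integrate $\partial_s\mathbb E\eta^2=-\mathbb E|g|^2$ from $s$ to $\infty$. For some $t'\in[t,t+\kappa]$, the posteriors with and without $y$ satisfy

$$\mathbb E(\eta_{s,t'}-\eta_{\infty,t'})^2=\mathbb E\eta_{s,t'}^2-\mathbb E\eta_{\infty,t'}^2\le C(s^{-1}+s^{-4})(\kappa^{-1}+e^{-m/C}).$$

The claim follows from the Lipschitz property of $\phi$ and the monotonicity of $F$ in $t$.

**(b)** Restrict $G$ and $y$ to the $n$ rows. Put $S=s+\delta\Lambda$ and $R=|y|^2/(n(1+S))$. Given $(U,X,\Lambda)$, the variable $nR$ is chi-square with $n$ degrees of freedom. Given $y$ as well,

$$\frac{G^\top y}n\sim\mathcal N\left(RX,\ \frac{|y|^2}{n^2}I_d-\frac RnXX^\top\right).$$

The event $|y|^2>n^2/(2\kappa)$ has probability at most $2\kappa(1+S)/n$. Outside it, add independent Gaussian noise of variance $1/\kappa-|y|^2/n^2$ per coordinate. The result differs from $\mathcal N(X,I_d/\kappa)$ only along $X$. Their TV distance is at most $\sqrt\kappa\,|R-1|+C\kappa R/n$. Taking expectations proves the claim. ∎

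## Appendix C. Proof of Lemma 7

In both cases $V$ is observed through a Gaussian channel, whose signal-to-noise ratio is $m$ times the parameter in $\partial$. All moments of $|V|$ are bounded uniformly in $m$. It therefore suffices to prove convergence in probability in (a). Write $\mathsf C=\mathrm{Cov}_*V$, and let a prime denote a quantity after the parameter has increased by $\epsilon$.

**(a)** By the I-MMSE formula, $\mathbb E\jmath/m$ is concave in this parameter, so $\mathbb E\operatorname{tr}\mathsf C\to2\partial f$. The same formula, applied conditionally on the current data, gives

$$\operatorname{tr}\mathsf C\ge\frac2{m\epsilon}\,\mathbb E_*[\jmath'-\jmath].$$

The right side converges in $L^1$ to twice a difference quotient of $f$. Letting $\epsilon\to0$ shows that $\mathbb E(2\partial f-\operatorname{tr}\mathsf C)_+\to0$. Together with the convergence of the mean, this proves the first claim.

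We have $\mathbb E_*\mathsf C'\preceq\mathsf C$. Along a top eigenvector of $\mathsf C$, the new observation alone estimates $V$ with mean squared error $1/(m\epsilon)$. Thus

$$\|\mathsf C\|\le\operatorname{tr}\mathsf C-\mathbb E_*\operatorname{tr}\mathsf C'+\frac1{m\epsilon}.\tag{13}$$

Take expectations, let $m\to\infty$, and then let $\epsilon\to0$. Concavity of $f$ gives $\mathbb E\|\mathsf C\|\to0$.

We also need that

$$|V-\mathbb E_*V|^2\to2\partial f\quad\text{in }L^2.\tag{14}$$

Let $\tilde V$ be $X$ in the first case and $(\Xi-y)/\sqrt m$ in the second. It has the same centered part as $V$, and $|\tilde V|^2$ converges to a constant. Then

$$|V-\mathbb E_*V|^2-\operatorname{tr}\mathsf C=|\tilde V|^2-\mathbb E_*|\tilde V|^2-2\,\mathbb E_*\tilde V\cdot(\tilde V-\mathbb E_*\tilde V).$$

The last term has posterior variance at most $4\|\mathsf C\|\,|\mathbb E_*\tilde V|^2$, which proves (14).

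**(b)** Let $\mathcal F_a$ be the filtration along the segment, and $\bar V_a=\mathbb E[V\mid\mathcal F_a]$. Take a regular grid $(a_j)$ on a slightly longer segment. For $a\in[a_j,a_{j+1}]$,

$$\mathbb E\left[\operatorname{tr}\mathsf C_{a_{j+1}}\mid\mathcal F_a\right]\le\operatorname{tr}\mathsf C_a\le\mathbb E\left[|V-\bar V_{a_j}|^2\mid\mathcal F_a\right].$$

By (a), (14) and Doob's $L^2$ inequality, both bounds converge uniformly in $a$, in $L^2$. Their limits are the values of $2\partial f$ at $a_{j+1}$ and $a_j$. Refining the grid proves the claim for the trace. The argument for (13), applied between $a$ and $a_{j+2}$, then proves the claim for the operator norm. ∎

## Appendix D. Proof of Lemma 8

Take $\delta=0$ until Step 4.

**Step 1: concentration given $X=x$.** Put $w(x')=W+\sqrt z\,G(x-x')$. Then

$$\jmath=-\log\int\exp\left(\frac{|W|^2-|w(x')|^2}2-\frac{mt}2|x-x'|^2-\sqrt{mt}\,Z\cdot(x-x')\right)d\mu(x').$$

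The posterior given $\theta$ alone is independent of $(G,W)$. Tilting it by $e^{-|w|^2/2}$ can only decrease the mean of $|w|^2$. Hence

$$\mathbb E\left[\mathbb E_*|w|^2\mid X=x\right]\le m(1+4z).$$

The gradients of $\jmath$ in $W$, $G$ and $Z$ have norms at most $|W|+\mathbb E_*|w|$, $2\sqrt z\,\mathbb E_*|w|$ and $2\sqrt{mt}$ respectively. The Gaussian Poincaré inequality gives $\mathrm{Var}(\jmath\mid X=x)\le Cm$, locally uniformly in $(z,t)$.

Let $f_x(z,t)=\mathbb E[\jmath\mid X=x]/m$, so that $f_x(0,t)=\ell_t(x)/m$. By the chain rule and the convexity of KL, $f_x$ is nondecreasing in both variables and $2$-Lipschitz in $t$. The same argument gives

$$f_x(z,t)-f_x(0,t)\le2z,\qquad f_x(z',t)-f_x(z,t)\le(z'-z)(4+2/z)\quad(0<z<z').$$

So all the $f_x$ lie in one compact set for locally uniform convergence on $[0,\infty)^2$.

**Step 2: identification of a deterministic limit.** Consider any sequence of priors on the sphere for which $\jmath/m\to f$ in $L^1$, with $f$ continuous and $f(0,\cdot)=I$. We show that $f=\mathcal I$.

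Put $f_m=\mathbb E\jmath/m$ and $\mathcal E_m=2\partial_tf_m\in[0,1]$. At a point where $\partial_tf$ exists, Lemma 7(a) gives $|\bar x|^2\to1-2\partial_tf$ and

$$|\mathrm{Cov}_*(\zeta,X)|^2\le\mathbb E_*|\zeta|^2\,\|\mathrm{Cov}_*X\|=o(m)\quad\text{in }L^1.$$

Since $\mathbb E_*[\zeta X^\top]=r\bar x^\top+\mathrm{Cov}_*(\zeta,X)$, identity (4) yields $\mathbb E|r|^2/m\to1/(s+2\partial_tf)$. The I-MMSE formula gives $2\partial_zf_m=s-s^2\mathbb E|r|^2/m$. Therefore

$$2\partial_zf_m=\frac{\mathcal E_m}{1+z\mathcal E_m}+\mathrm{res}_m.$$

The residual is bounded and tends to zero almost everywhere, hence in $L^1_{\rm loc}$.

Along any $C^1$ path $t(\cdot)$ on $[0,z]$ ending at $t(z)=t$,

$$f_m(z,t)=f_m(0,t(0))+\frac12\int_0^z\left(\frac{\mathcal E_m}{1+z'\mathcal E_m}+\dot t\,\mathcal E_m+\mathrm{res}_m\right)dz'.\tag{15}$$

For $b\in[z/(1+z),z]$, let $E\in[0,1]$ solve $b=z/(1+zE)$. If $t(0)=t+b$, then

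$$\int_0^z\left(\frac E{1+z'E}+\dot t\,E\right)dz'=\log(1+zE)-Eb=sb-1-\log(sb).\tag{16}$$

We compare (15) and (16) using the concavity of $E\mapsto E/(1+z'E)$.

- First fix $b$ and choose $\dot t=-(1+z'E)^{-2}$. Then $t(0)=t+b$. Apart from the residual, the integrand of (15) is at most that of (16).
- Next choose the solution of $\dot t=-(1+z'\mathcal E_m(z',t(z')))^{-2}$. Then $b=t(0)-t$ lies in $[z/(1+z),z]$. Apart from the residual, the integrand of (15) is at least that of (16).

In the first case, $t\mapsto t(z')$ is a translation. In the second, it does not contract distances, because $\mathcal E_m$ is nonincreasing in $t$. In both cases the residual therefore vanishes in the limit after averaging the endpoint $t$ over an interval. By continuity and (5), we conclude that $f=\mathcal I$.

**Step 3: the limit is deterministic.** Take a subsequence along which the law of $f_X$ converges, and let $f$ belong to the support of the limit. Assumption (A2) forces $f(0,\cdot)=I$.

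Consider balls around $f$ whose radii tend to zero slowly enough. They give sets $\mathcal S_m$ with $\mu(\mathcal S_m)\ge1/m$, on which $f_x\to f$ uniformly in $x$. Replacing the prior by $\mu(\cdot\mid\mathcal S_m)$ changes $\jmath$ by at most $\log m+2$ in $L^1$, by (11). For these conditioned priors, Step 1 shows that $\jmath/m\to f$ in $L^1$. Step 2 then gives $f=\mathcal I$.

Hence $f_X\to\mathcal I$ in probability. With Step 1, this proves the lemma for $\delta=0$, locally uniformly in the parameters.

**Step 4: randomized variance.** The quantity $(\jmath+\log p)/m$ converges in $L^1$ to $t/2-\frac12\log(2\pi es)$, whatever $\delta$ is. So it suffices to study $\log p$.

Given $\Lambda$, the data follow the model with parameters $(S,0,t)$, where $S=s+\delta\Lambda\to s$. Let $p^S$ be its density. The mean of $\log(p^S/p)$ is the mutual information between $\Lambda$ and the data. It is at most

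$$m\,\mathbb E\,\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,s))\le Cm\delta^2.$$

As in (11), $\mathbb E|\log(p^S/p)|\le Cm\delta^2+2=o(m)$, which finishes the proof. ∎

## Appendix E. Proofs of Lemmas 9 and 10

### E.1 Proof of Lemma 9

Write $[\![Y]\!]=\int\chi(a)\,\mathbb EY_a\,da$, and let $s_a=s-a$. Let $\nabla$ be the gradient in $(y,\theta/\sqrt m)$, so that $|\nabla\eta|^2=|g|^2+m|c|^2$.

**Step 1: scalar quantities.** Along the segment, $\eta$ is a martingale in $[0,1]$ with quadratic variation $|\nabla\eta|^2da$. Hence $\mathbb E(\int|\nabla\eta|^2da)^2\le2$. By Cauchy–Schwarz,

$$\sup_a|Y_a|\to0\text{ in }L^2\quad\Longrightarrow\quad[\![\,|Y|\,|\nabla\eta|^2\,]\!]\to0.\tag{17}$$

We have

$$|\bar x|^2=1-\operatorname{tr}\mathrm{Cov}_*X,\qquad |r|^2=\mathbb E_*|\zeta|^2-s_a^{-2}\operatorname{tr}\mathrm{Cov}_*\Xi.$$

Doob's inequality shows that $\mathbb E_*|\zeta|^2/m\to1/s_a$ uniformly in $a$, in $L^2$. By Lemmas 7(b) and 8 and by (6), the hypothesis of (17) holds for each of

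$$|\bar x|^2-(1-\mathcal E),\qquad \frac{|r|^2}m-\frac1{s_a+\mathcal E},\qquad \|\mathrm{Cov}_*X\|,\qquad \frac{\|\mathrm{Cov}_*\zeta\|}m.$$

In particular $[\![\,|g|^2+m|c|^2+|r|^2|c|^2\,]\!]=O(1)$. Expanding (2) gives

$$|M|^2=|\bar x|^2|g|^2+|r|^2|c|^2+2(r\cdot g)(\bar x\cdot c)+2\operatorname{tr}\left(T^\top(g\bar x^\top+rc^\top)\right)+|T|^2.$$

By Cauchy–Schwarz, it remains to prove

$$[\![\,|T|^2\,]\!]\to0,\qquad [\![\,(r\cdot g)^2\,]\!]=o(m).\tag{18}$$

**Step 2: the Hessian.** Both $p_i$ satisfy $\partial_ap_i+\frac12\Delta p_i=0$. The data form a diffusion with space-time generator $\mathcal A=\partial_a+\frac12\Delta+\nabla\log p\cdot\nabla$, and $\mathcal A\eta=0$. Differentiating this equation gives the Bochner identity

$$\mathcal A|\nabla\eta|^2=|\nabla^2\eta|^2-2\,\nabla\eta^\top(\nabla^2\log p)\nabla\eta.$$

Moreover $\nabla^2\log p\preceq\mathrm{Cov}_*\big((-\zeta,\sqrt mX)\big)$. Integrate the identity against $\chi$ and apply (17):

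$$[\![\,|\nabla^2\eta|^2\,]\!]\le\sup|\chi'|+4\,[\![\,(\|\mathrm{Cov}_*\zeta\|+m\|\mathrm{Cov}_*X\|)\,|\nabla\eta|^2\,]\!]=o(m).$$

The off-diagonal block of $\nabla^2\eta$ is $-\sqrt m\,T$. This proves the first part of (18). It also gives $[\![\,|\nabla_y^2\eta|^2\,]\!]=o(m)$.

**Step 3: the radial term.** For a smooth function $q$ of a standard Gaussian vector,

$$\mathbb E(\Delta q-W\cdot\nabla q)^2=\mathbb E|\nabla^2q|^2+\mathbb E|\nabla q|^2.$$

Apply this to $\eta$ as a function of $W$, and then take posterior means. Jensen's inequality yields

$$[\![\,(\Delta_y\eta+r\cdot g)^2\,]\!]\le[\![\,|\nabla_y^2\eta|^2+|g|^2/s_a\,]\!]=o(m).\tag{19}$$

On the other hand, $\Delta_yp_i=2\partial_sp_i$. By (12),

$$\Delta_y\eta+2\,r\cdot g=\frac{\Delta_yp_1-\eta\,\Delta_yp}p=-\frac2\delta\,\mathrm{Cov}_*\left(U,\frac{\omega'}\omega(\Lambda)\right).$$

Since $\int\omega'^2/\omega<\infty$, the second moment of this expression is $O(\delta^{-2})$. This is $o(m)$ by (A1). Subtracting the expression in (19) proves the second part of (18). ∎

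### E.2 Proof of Lemma 10

Let $F_G=\mathbb E[\phi(\eta)\mid G]$. The first variation of Appendix A and Gaussian integration by parts in $W$ give

$$\nabla F_G=\mathbb E[\psi_U(\eta)\,\zeta X^\top\mid G]=-\mathbb E[\phi''\,gc^\top\mid G].$$

Lemma 5 applied to $\eta^2$ gives $\mathbb E[|g|^2\mid G]\le C/\delta$ and $\mathbb E|M|^2\le C/\delta$. By the Poincaré and Cauchy–Schwarz inequalities, $\mathrm{Var}\,F_G\le C\delta^{-1}\mathbb E|c|^2$.

To bound $c$, write

$$mc=\mathrm{Cov}_*\big(U,(m-y\cdot\zeta)X\big)+M^\top y.$$

The variable $y\cdot\zeta=|W|^2+\Xi\cdot W/\sigma$ has mean $m$ and variance $O(m)$. Also $|c|\le1$, and $|y|^2\le Cm$ outside an event of probability $O(1/m)$. Thus $\mathbb E|c|^2\le C/(m\delta)$, which proves the lemma. ∎

## Appendix F. Proofs of the Corollaries

### F.1 Proof of Corollary 3

We use the soft covering argument (Han and Verdú, 1993). Let $k(\cdot\mid x)$ be the channel under study, conditionally on $G$ in the embedded case. Let $p$ be its output density under $\mu$, and let $\imath=\log(k/p)$ be the information density.

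By Lemma 8, $\imath/m$ converges in probability to $J=I(t)$ in the blurred case. In the embedded case it converges to $J=\min\Psi$. Indeed, Step 4 of Appendix D applied to a point mass shows that $\imath-\jmath=o(m)$ in $L^1$. Since $P,Q\le2\mu$, these convergences also hold under $P$ and under $Q$.

Suppose $J<\rho'<\rho$. Split $k$ according to whether $\imath\le m\rho'$. The expected TV distance between either kernel estimate and its mean is then at most

$$2\,\mathbb P(\imath>m\rho')+\sqrt{2e^{m\rho'}/N}\longrightarrow0.$$

The Precision is Lipschitz in each argument for TV, which gives consistency.

Suppose instead $\rho<\rho'<J$. Let $\mathcal S$ be the set of outputs at which $k(\cdot\mid X_j)>e^{m\rho'}p$ for at least one real sample $X_j$. The kernel estimate of $P$ gives $\mathcal S^c$ an expected mass at most $2\,\mathbb P(\imath\le m\rho')$. The independent kernel estimate of $Q$ gives $\mathcal S$ an expected mass at most $2Ne^{-m\rho'}$. Both tend to zero, and so does the expected estimated Precision. ∎

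### F.2 Proof of Corollary 4

Choose $\epsilon_m=o(\delta_m)$ such that the shell $\{\,\big||x|^2-1\big|\le\epsilon_m\}$ has $\mu$-mass tending to one. Condition $P$ and $Q$ on this shell. This changes each Precision by $o(1)(1+\lambda)$, and preserves (A2) by (11).

Now append to $x$ the block $\sqrt{1+\epsilon_m-|x|^2}\;\mathbf u$, where $\mathbf u$ is uniform on a unit sphere of dimension $d'$. The padded features have constant norm. By the chain rule for KL, their local entropy differs from the previous one by $O(m\epsilon_m)$.

For fixed $m$, let $d'\to\infty$. The blurred block converges in TV to pure noise, so the blurred curve is unchanged in the limit. In the embedding, the block acts in the limit as additional Gaussian noise of variance at most $2\epsilon_m/m$. This amounts to a shift of $\Lambda$ by $o(1)$, which changes its law by $o(1)$ in TV.

Choose $d'$ large enough for each $m$, and rescale the padded features to the unit sphere. The rescaling changes the kernel by $o(1)$ in TV, for the same reason, and multiplies $t$ by $1+o(1)$. Theorem 1 with $\varepsilon/2$ now gives the claim. ∎
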